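# Detecting Importance Divergence without Estimating It

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift affects the risk of a hypothesis only where the hypothesis incurs loss. Importance Divergence (I-Div) reflects this by weighting the training-test discrepancy with the loss. We ask how much data is needed to decide whether I-Div vanishes. Under this null, the two distributions agree on an unknown error region and may differ elsewhere. For covariate shift on $k$ points with a bounded density ratio, we determine the minimax detection radius up to constants, jointly in $k$, the training risk, and the numbers of labels, training inputs and test inputs. With equal sample sizes, detecting a constant I-Div takes $\Theta(k^{4/5})$ samples. This is polynomially more than two-sample testing requires, and polynomially less than is needed to estimate I-Div or to test the risk gap that it bounds. In the sparse regime, we also determine the cost of tolerating a small nonzero I-Div, including its logarithmic factor.

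## 1 Introduction

A hypothesis is often deployed on inputs whose distribution differs from the one it was trained on. A two-sample test reports any such difference, even one confined to inputs that the hypothesis handles perfectly. Zhao, Cao, Fan and Zheng [1] proposed a measure that depends on the hypothesis. They start from the gap between training and test risks, move the absolute value inside the integral by Jensen's inequality, and obtain *Importance Divergence* (I-Div). Their theory concerns estimation, whereas their experiments use I-Div as a test statistic on small subsamples. This raises a question that, to our knowledge, has not been studied: *Can I-Div be detected from far less data than is needed to estimate it?*

Existing results do not settle the question. On $k$ points, equality of two distributions can be tested with $\Theta(k^{2/3})$ samples [2], but such a test also rejects shifts whose I-Div is zero. Estimating an $\ell_1$ distance or a covariate-adjusted mean takes nearly linear data, of order $k/\log k$ [3, 4, 5]. Appendix A discusses related work and the origins of the tools we use.

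We show that the answer is yes, with exponent $4/5$. Our test compares the two distributions only at inputs where a loss has been observed. It is optimal for every allocation of labeled and unlabeled samples (Theorem 3.1). A second test optimally accommodates a small nonzero I-Div (Theorem 3.2). By contrast, testing the original risk gap requires at least order $k/\log k$ samples (Theorem 3.3). The Jensen step in [1] therefore leads to a polynomially easier testing problem.

## 2 Preliminaries

Let $\mathcal X=\{1,\dots,k\}$. The training distribution $\mathcal P$ and the test distribution $\mathcal Q$ have input marginals $p$ and $q$. We assume covariate shift: the two conditional label distributions coincide, so the likelihood ratio of [1] equals one. Fix a hypothesis $h$ and a loss $\mathfrak L\in[0,1]$, and write

$$\mu_x=\mathbb E[\mathfrak L(h(x),y)\mid x],\qquad a_x=\mu_xp_x,\qquad d_x=q_x-p_x .$$

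All of $p$, $q$ and $\mu$ are unknown. With $r=q/p$, the risk gap and I-Div, Eqs. (4) and (7) of [1], are

$$G=\Big|\sum_x\mu_xd_x\Big|\ \le\ D=\mathbb E_{\mathcal P}\big[|r(x)-1|\,\mathfrak L(h(x),y)\big]=\sum_x\mu_x|d_x|. \tag{1}$$

Equivalently,

$$D=\max_{g:\mathcal X\to[-1,1]}\big(\mathbb E_{\mathcal Q}[g\mathfrak L]-\mathbb E_{\mathcal P}[g\mathfrak L]\big). \tag{2}$$

Thus $D=0$ exactly when no group of inputs changes its contribution to the risk.

Fix $B>1$ and $\eta\in(0,1]$. We consider all instances satisfying

$$p_x/B\le q_x\le Bp_x\ \text{ for all }x,\qquad \sum_xa_x\le\eta . \tag{3}$$

The second condition bounds the training risk and is vacuous for $\eta=1$. Eq. (3) gives $|d_x|\le Bp_x$ and $D\le B\eta$. Points with $p_x=0$ are omitted from sums. Constants, including those in $\lesssim$ and $\asymp$, depend only on $B$, and $k$ is assumed to exceed such a constant.

We observe three independent IID samples: $n$ labeled examples from $\mathcal P$, $u\ge n$ unlabeled inputs from $p$, and $m$ unlabeled inputs from $q$. A fully labeled training sample fits this description after it is split in half. Set

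$$s=\min\{u,m\},\qquad t=\max\{u,m\}.$$

For a tolerance $\tau\in[0,\eta]$, the *detection radius* $\varepsilon^*(\tau)$ is the infimum of those $\varepsilon>\tau$ for which some test distinguishes $D\le\tau$ from $D\ge\varepsilon$. Both error probabilities must be at most $1/3$, uniformly over Eq. (3). Our question becomes: *How does $\varepsilon^*(\tau)$ depend on $k$, $\eta$, $n$, $u$ and $m$?*

## 3 Testing importance divergence

We first treat the exact null $D=0$ and then allow a tolerance. We next compare I-Div with the risk gap and summarize the procedure. Proofs are in Appendix C.

### 3.1 Collisions at observed errors

Draw disjoint subsamples of Poisson sizes, and retain each labeled example with probability equal to its loss. This produces independent counts

$$A_x\sim\mathrm{Poi}(na_x),\quad X_x\sim\mathrm{Poi}(sp_x),\quad Y_x\sim\mathrm{Poi}(sq_x),\quad V_x\sim\mathrm{Poi}(\lambda_x). \tag{4}$$

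The counts $V_x$ come from the larger unlabeled sample. Hence $\lambda_x$ is $tp_x$ or $tq_x$, and $\lambda_x\asymp tp_x$ in either case.

In the definition and analysis of our tests, $n,s,t$ denote one hundredth of the available sizes. This changes the rates only by constants. By Markov's inequality, the data run out with probability at most $0.04$, in which case we accept.

The collision statistic $Z_x=(X_x-Y_x)^2-X_x-Y_x$ of [2] satisfies

$$\mathbb EZ_x=s^2d_x^2,\qquad \operatorname{Var}Z_x=2s^2(p_x+q_x)^2+4s^3(p_x+q_x)d_x^2 . \tag{5}$$

We weight it in two ways, for frequent and for rare inputs respectively:

$$\omega_{1,x}=\frac{\mathbf 1\{A_x\ge1\}}{1+V_x},\qquad \omega_{2,x}=\mathbf 1\{A_x\ge1,\ V_x=0\}. \tag{6}$$

With $S_x=X_x+Y_x$, define

$$T_j=\sum_x\omega_{j,x}Z_x,\qquad W_j=2\sum_x\omega_{j,x}^2S_x(S_x-1). \tag{7}$$

The test rejects if $T_j>4\sqrt{W_j}$ for some $j\in\{1,2\}$.

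**Theorem 3.1.** *We have $\varepsilon^*(0)\asymp\min\{\eta,\ \rho_1+\rho_2+\rho_3+\rho_4\}$, where*

$$\rho_1=\frac1n,\quad \rho_2=\Big(\frac{\eta^2k}{s^2}\Big)^{1/4},\quad \rho_3=\Big(\frac{\eta k^2}{ns^2}\Big)^{1/4},\quad \rho_4=\Big(\frac{k^4\min\{k,\eta t\}}{ns^2t^3}\Big)^{1/6}. \tag{8}$$

*The test above has level at most $1/8$, and has power at least $2/3$ whenever $D\ge C\sum_i\rho_i$. The lower bound holds already for deterministic binary labels and the zero-one loss.*

The test requires no knowledge of $k$, $\eta$ or $B$. The exponent $4/5$ has a simple heuristic explanation. Evidence against the null requires three observations of one input: one shows a loss, and two show a squared discrepancy. With $N$ samples of each kind, inputs of mass $1/k$ produce about $N^3/k^2$ such triples. Inputs of mass $1/N$ produce noise of order $\sqrt N$. The two balance at $N=k^{4/5}$.

### 3.2 Tolerance through a smoothed density ratio

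For a strictly positive loss, $D=0$ forces $p=q$, so it is important to allow small nonzero values. Define

$$\sigma=\frac ts\sqrt{\frac\eta n},\qquad L=\log\Big(e+\frac\tau\sigma\Big),\qquad \ell=1+\frac L{10},\qquad b=\frac1{t\ell}.$$

We replace the density ratio by $r_b(x)=(q_x+b)/(p_x+b)$ and consider

$$J=\mathbb E_{\mathcal P}\big[(r_b(x)-1)^2\,\mathfrak L(h(x),y)\big]=\sum_x\frac{a_xd_x^2}{(p_x+b)^2}. \tag{9}$$

Appendix B constructs a function $f_\ell$ with $\mathbb Ef_\ell(V_x)\asymp(\lambda_x+1/\ell)^{-2}$. Consequently,

$$\widehat J=\frac{t^2}{ns^2}\sum_xA_x\,f_\ell(V_x)\,Z_x \tag{10}$$

has expectation comparable to $J$.

**Theorem 3.2.** *If $\eta tL\le k$, then*

$$\varepsilon^*(\tau)\asymp\min\Big\{\eta,\ \Big(\frac k{tL}\Big)^{2/3}(\tau+\sigma)^{1/3}\Big\}.$$

*The rate is attained by rejecting when $\widehat J>C_1(\tau+\sigma)$, for a suitable constant $C_1$.*

Tolerance up to $\sigma$ is therefore free. Beyond $\sigma$, the radius grows as a cube root, with a logarithmic gain that is sharp.

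### 3.3 Comparison with the risk gap

Since $G\le D$, our tests detect every shift that changes the risk by more than a constant multiple of the detection radius. One might also want to accept shifts whose effects on different inputs cancel. That requirement is much more expensive.

**Theorem 3.3.** *There is $c>0$ with the following property. If $\eta=1$ and $n=u=m\le ck/\log k$, then no test distinguishes $G=0$ from $G\ge c$ with both error probabilities at most $1/3$.*

This result adapts the estimation lower bound of Zeng et al. [5] to an exact null. We include it so that $G$ and $D$ are compared on the same task.

### 3.4 Hypothesis applicability test

Algorithm 1 collects the two tests. Neither estimates individual density ratios.

---

**Algorithm 1** Testing importance divergence

1. **Input:** hypothesis $h$, the three samples, and tolerance $\tau$ (also $\eta$ and $B$ if $\tau>0$).
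2. Form the counts in Eq. (4) and the statistics $Z_x$.
3. If $\tau=0$, reject when $T_j>4\sqrt{W_j}$ for some $j\in\{1,2\}$.
4. If $\tau>0$, reject when $\widehat J>C_1(\tau+\sigma)$.
5. **Output:** reject if the relevant condition holds, and accept otherwise.

---

## 4 Comparative results

The comparisons below follow from the theorems. We take $\eta=1$ and a separation $\varepsilon$ below a sufficiently small constant.

### 4.1 Different separations

For $n=u=m=N$ and $\tau=0$, solving Eq. (8) for $N$ gives three regimes.

Table 1: Optimal sample size for testing $D=0$ against $D\ge\varepsilon$.

| Separation | Order of $N$ |
|---|---|
| $\varepsilon\ge k^{-1/6}$ | $k^{4/5}\varepsilon^{-6/5}$ |
| $k^{-1/3}\le\varepsilon\le k^{-1/6}$ | $k^{5/6}\varepsilon^{-1}$ |
| $\varepsilon\le k^{-1/3}$ | $k^{1/2}\varepsilon^{-2}$ |

Ordinary two-sample testing takes order $k^{2/3}\varepsilon^{-4/3}+k^{1/2}\varepsilon^{-2}$ samples [2]. The unknown error region thus raises the order of the sample size exactly when $\varepsilon\gg k^{-1/3}$.

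### 4.2 Different sample sizes

For $u,m\le k$, Theorem 3.2 with $\tau=0$ shows that detection is possible, up to constants, exactly when

$$n\,u^2m^2\gtrsim k^4/\varepsilon^6. \tag{11}$$

Within this range, doubling both unlabeled samples is worth a sixteenfold increase in labels. For constant $\varepsilon$, order $k^{2/5}$ labels are necessary and sufficient when $u=m=k^{9/10}$. A constant number of labels suffices when $u=m=k$.

### 4.3 Different tolerances

Let $n=u=m=N$, and put $N=yk^{4/5}$ and $z=\tau k^{2/5}$. The cube of the second term in Theorem 3.2 equals $(z+y^{-1/2})/(y^2\log^2(e+z\sqrt y))$. For fixed $\varepsilon$, sufficiently small $\tau$ and large $k$, the optimal sample size is therefore

$$N\asymp k^{4/5}+\frac{k\sqrt\tau}{\log(e+\tau k^{2/5})}, \tag{12}$$

with constants that also depend on $\varepsilon$. These values satisfy $NL\le k$, as the theorem requires. For the unweighted $\ell_1$ distance, the corresponding size is $k^{2/3}+k\tau$ up to a logarithm [6]. Unknown loss weights change the price of tolerance from $\tau$ to $\sqrt\tau$.

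Taking $\tau$ constant in Eq. (12) shows that estimating $D$ to a small constant accuracy needs at least order $k/\log k$ samples. Detection is thus polynomially cheaper than estimation.

## 5 Limitations

Our results concern population I-Div with the true density ratio on a finite input space. They do not analyze the neural estimator of [1], and we report no experiments. The hypothesis must be chosen independently of the samples used for testing. Some assumption on test labels, here covariate shift, is unavoidable because these labels are never observed. We do not optimize the dependence on $B$, and we leave positive tolerances with $\eta tL>k$ open.

## 6 Conclusion

We determined how much data is needed to detect that a shift has reached the error region of a hypothesis. For constant I-Div and equal sample sizes, the answer is $\Theta(k^{4/5})$, strictly between the costs of testing equality of distributions and testing equality of risks. The matching bounds also show how unlabeled inputs substitute for labels and how the cost grows with tolerance.

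## References

[1] Z. Zhao, L. Cao, X. Fan, and W.-S. Zheng. Revealing distribution discrepancy by sampling transfer in unlabeled data. In *NeurIPS*, 2024.

[2] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

[3] G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

[4] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[5] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

[6] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

[7] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.

[8] B. B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. In *NeurIPS*, 2015.

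[9] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

[10] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[11] I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In *FOCS*, 2015.

[12] J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

[13] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[15] S. Zhao, A. Sinha, Y. He, A. Perreault, J. Song, and S. Ermon. Comparing distributions by measuring differences that affect decision making. In *ICLR*, 2022.

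[16] Z. Zhao and L. Cao. R-divergence for estimating model-oriented distribution discrepancy. In *NeurIPS*, 2023.

[17] A. Podkopaev and A. Ramdas. Tracking the risk of a deployed model and detecting harmful distribution shifts. In *ICLR*, 2022.

[18] T. Ginsberg, Z. Liang, and R. G. Krishnan. A learning based hypothesis test for harmful covariate shift. In *ICLR*, 2023.

[19] V. Nguyen, H. Bergström, S. Rabanser, and R. G. Krishnan. When to trust a PFN: Detecting harmful shift in tabular foundation models. arXiv:2611.34767, 2026.

[20] C. A. J. Klaassen. On an inequality of Chernoff. *Ann. Probab.*, 1985.

## A Related work

### A.1 Distribution testing

Sublinear closeness testing originates with Batu et al. [7]. Optimal rates are given in [2], and for unequal sample sizes in [8, 9]. We borrow the collision statistic from [2] and the use of auxiliary counts to reduce variance from [9]. Random-sign alternatives [10] and the masking of rare points by frequent ones [7, 2] are standard lower-bound devices. Canonne et al. [6] characterize tolerant testing of the unweighted distance up to a logarithm.

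The expression $k^{4/5}\varepsilon^{-6/5}$ also appears in closeness testing under the $\mathcal A_k$ distance on the line [11], where triples likewise govern the lower bound. There the null is $p=q$, and the middle regime of Table 1 is absent.

### A.2 Functional estimation

The $k/\log k$ barrier for the $\ell_1$ distance is established in [3, 4]. Zeng et al. [5] prove it for covariate-adjusted means, and [12] reports a matching upper bound. Moment matching and the construction of estimators from power series follow [3, 13, 14]. The step specific to our lower bounds is Lemma C.1, which reverses all losses while preserving the law of the inputs.

### A.3 Hypothesis-dependent shift detection

H-divergence [15] and R-divergence [16] are decision-dependent discrepancies that precede I-Div. Harmful shifts can be monitored using test labels [17], or detected without them by adapting auxiliary models [18, 19]. We know of no earlier minimax analysis of the null $D=0$.

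## B Weight function for the smoothed density ratio

Define the entire function

$$\psi(z)=\Big(\frac{\sqrt z-\sin\sqrt z}{z^{3/2}}\Big)^2=\Big(\sum_{j\ge0}\frac{(-z)^j}{(2j+3)!}\Big)^2=\sum_{j\ge0}\psi_jz^j .$$

It is positive on $[0,\infty)$ and asymptotic to $z^{-2}$, so $\psi(z)\asymp(1+z)^{-2}$ there. Multiplying the series gives $|\psi_j|\le4^j/(2j)!\le 4^j/(j!)^2$. For $\ell\ge1$, set

$$f_\ell(j)=\ell^{j+2}j!\,\psi_j+\frac1{(j+1)(j+2)}. \tag{13}$$

Let $V\sim\mathrm{Poi}(\lambda)$. For each fixed $j$,

$$\mathbb E\prod_{i=1}^j(V+i)^{-1}=\lambda^{-j}\Pr(V\ge j)\asymp(1+\lambda)^{-j}.$$

The first term of Eq. (13) has mean $\ell^2e^{-\lambda}\psi(\ell\lambda)\asymp e^{-\lambda}(\lambda+1/\ell)^{-2}$. The second has mean of order $(1+\lambda)^{-2}$. Considering $\lambda\le1$ and $\lambda>1$ separately gives

$$\mathbb Ef_\ell(V)\asymp(\lambda+1/\ell)^{-2}. \tag{14}$$

The first term is at most $\ell^2(4\ell)^j/j!\le\ell^2e^{8\ell}2^{-j}$ in absolute value. Its second moment is therefore at most $e^{20\ell}e^{-3\lambda/4}$.

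For the second term, we use the Poisson Poincaré inequality [20], $\operatorname{Var}g(V)\le\lambda\,\mathbb E(g(V+1)-g(V))^2$. The increments are $O((1+j)^{-3})$, so the variance is $O((1+\lambda)^{-5})$. Combining these bounds with Eq. (14) yields

$$\operatorname{Var}f_\ell(V)\lesssim e^{20\ell}(1+\lambda)^{-5},\qquad \mathbb Ef_\ell(V)^2\lesssim e^{20\ell}(1+\lambda)^{-4}. \tag{15}$$

## C Proofs

Since $D\le B\eta$, we always have $\varepsilon^*(\tau)\le B\eta$. The upper bounds therefore need only address the second term in each minimum.

### C.1 Proof of Theorem 3.1

**Level.** Suppose $D=0$. Then $A_x\ge1$ implies $p_x=q_x$. Given $(A,V,S)$, the counts $X_x$ at these points are independent $\mathrm{Bin}(S_x,1/2)$ variables. Hence $Z_x$ has conditional mean zero and variance $2S_x(S_x-1)$. Thus $T_j$ has conditional mean zero and variance $W_j$, and Chebyshev's inequality bounds the level by $2/16$.

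**Power.** Suppose $D\ge C\sum_i\rho_i$ with $C$ large. Define

$$M_j=s^2\sum_x\omega_{j,x}d_x^2,\qquad \Sigma_j^2=s^2\sum_x\omega_{j,x}^2(p_x+q_x)^2 .$$

Condition on $(A,V)$. By Eq. (5) and the inequality $s\omega_{j,x}(p_x+q_x)\le\Sigma_j$,

$$\mathbb ET_j=M_j,\qquad \operatorname{Var}T_j\le2\Sigma_j^2+4\Sigma_jM_j,\qquad \mathbb EW_j=2\Sigma_j^2 .$$

By Chebyshev's and Markov's inequalities, the test rejects with conditional probability at least $0.99$ once $M_j/\Sigma_j$ exceeds an absolute constant. It suffices to show that, for one $j$, this happens with probability at least $0.97$.

Let $\pi_x=1-e^{-na_x}\le\min\{1,na_x\}$. Using $\mathbb E(1+V_x)^{-2}\le2/\lambda_x^2$ and $a_x\lesssim\lambda_x/t$, we obtain

$$\mathbb E\Sigma_1^2\lesssim\frac{s^2}{t^2}\min\{k,n\eta\},\qquad \mathbb E\Sigma_2^2\lesssim\frac{s^2}{t^2}\sum_xna_x\lambda_x^2e^{-\lambda_x}\lesssim\frac{ns^2}{t^2}\min\Big\{\eta,\frac kt\Big\}. \tag{16}$$

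Write $D_x=\mu_x|d_x|\le Ba_x$ and $I=\{x:tp_x>1,\ a_x>0\}$.

*Case 1: $\sum_{x\in I}D_x\ge D/2$.* The variable $U=\sum_{x\in I}\mathbf 1\{A_x\ge1\}D_x/\pi_x$ has mean at least $D/2$, and

$$\operatorname{Var}U=\sum_{x\in I}\frac{D_x^2}{e^{na_x}-1}\le\frac{BD}n .$$

Since $nD\ge C$, we have $U\ge D/4$ with probability at least $0.99$. By the Cauchy-Schwarz inequality,

$$U^2\le\frac{M_1}{s^2}\sum_{x\in I}\frac{\mathbf 1\{A_x\ge1\}\,\mu_x^2(1+V_x)}{\pi_x^2}.$$

Because $1/\pi_x\le1+1/(na_x)$, the last sum has expectation

$$\sum_{x\in I}\frac{\mu_x^2(1+\lambda_x)}{\pi_x}\lesssim\sum_{x\in I}\mu_x^2\,tp_x\Big(1+\frac1{na_x}\Big)\le t\Big(\eta+\frac kn\Big).$$

Apply Markov's inequality to this sum and to $\Sigma_1^2$. With probability at least $0.97$,

$$\frac{M_1}{\Sigma_1}\gtrsim\frac{sD^2}{(\eta+k/n)\sqrt{\min\{k,n\eta\}}}\ge\frac{sD^2}{\eta\sqrt k+k\sqrt{\eta/n}}=\frac{D^2}{\rho_2^2+\rho_3^2}\ge C^2 .$$

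*Case 2: $\sum_{x\in I}D_x<D/2$.* The set $I'=\{x:tp_x\le1,\ |d_x|\ge D/(4k)\}$ then satisfies $\sum_{x\in I'}D_x\ge D/4$. On $I'$ we have $\lambda_x\le B$, and $na_x\le1$ because $n\le t$. Hence $\sum_{x\in I'}\omega_{2,x}$ is a sum of independent Bernoulli variables with mean

$$\sum_{x\in I'}\pi_xe^{-\lambda_x}\gtrsim n\sum_{x\in I'}a_x\gtrsim nD .$$

It exceeds half its mean with probability at least $0.99$, and then $M_2\gtrsim s^2nD^3/k^2$. By Eq. (16), with probability at least $0.98$,

$$\frac{M_2}{\Sigma_2}\gtrsim\frac{st\sqrt n\,D^3}{k^2\sqrt{\min\{\eta,k/t\}}}=\frac{D^3}{\rho_4^3}\ge C^3 .$$

This proves the upper bound.

**Instances for the lower bounds.** Put $K=\lfloor(k-3)/2\rfloor$ and $\delta_0=\min\{1/2,1-1/B\}$. Form $K$ blocks, each consisting of a main point and a partner. A block is either empty, with zero masses, or has a type $\theta=(w,\xi)$ with $w>0$ and $|\xi|\le\delta_0w$.

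If $m\le u$, a block of this type has training masses $(w,w)$ and test masses $(w+\xi,w-\xi)$. If $u<m$, these two vectors are exchanged. Let $p(\theta)\in[w/2,3w/2]$ be the training mass of the main point. The main point has a deterministic loss $z\in\{0,1\}$, and the partner has loss zero. One further point has loss zero and mass one under both measures.

The two measures have the same total mass $\Omega\ge1$. After normalization, the density ratio lies in $[1/B,B]$, the training risk is at most $\Omega-1$, and

$$D=\Omega^{-1}\sum_{\text{blocks}}z|\xi| .$$

In the *Poisson experiment*, the labeled, training and test counts have means $10n$, $10u$ and $10m$ times the unnormalized masses. Each sample falls short of its required size with probability below $0.005$, since $\Pr(\mathrm{Poi}(10n)<n)\le e^{n-10n(1-1/e)}$. Any test can therefore be simulated in this experiment, except with probability $0.015$.

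Let $\Pi_\theta$ be the law of the six counts in a block. For a signed measure $\gamma$ on types, put $\Pi_\gamma=\int\Pi_\theta\,d\gamma$. Set $R=20(n+u+m)$. Set $R'=20m$ if $m\le u$, and $R'=20(n+u)$ otherwise. Then $R\asymp t$, $R'\asymp s$ and $R'\le R$.

For Poisson mass functions, $\sum_i\mathrm{Poi}_\lambda(i)\mathrm{Poi}_{\lambda'}(i)/\mathrm{Poi}_{\bar\lambda}(i)=e^{(\lambda-\bar\lambda)(\lambda'-\bar\lambda)/\bar\lambda}$. Multiplying over the six coordinates gives, for $\bar w>0$,

$$\sum_{\mathbf o}\frac{\Pi_{(w,\xi)}(\mathbf o)\,\Pi_{(w',\xi')}(\mathbf o)}{\Pi_{(\bar w,0)}(\mathbf o)}=\exp\frac{R(w-\bar w)(w'-\bar w)+R'\xi\xi'}{\bar w}. \tag{17}$$

Write $[w,\xi]$ for the unit mass at $(w,\xi)$. For $0<\delta\le\delta_0$, let $\nu_w=\frac12[w,\delta w]+\frac12[w,-\delta w]$. For finite measures, let $H^2(F,F')=\sum(\sqrt F-\sqrt{F'})^2$.

Two finitely supported nonnegative measures $\gamma_0,\gamma_1$ define two priors. Under prior $j$, each block independently receives

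- type $\theta$ and loss one with probability $\gamma_j(\theta)/(Kp(\theta))$,
- type $\theta$ and loss zero with probability $\gamma_{1-j}(\theta)/(Kp(\theta))$,

and is otherwise empty. The priors differ only by reversing the losses at the main points.

**Lemma C.1.** *Suppose that*

$$\int d(\gamma_0+\gamma_1)\le\frac\eta{400},\qquad \int\frac{d(\gamma_0+\gamma_1)}w\le\frac K2. \tag{18}$$

*(a) The priors are well defined, and under each, $\Omega\le1+\eta$ with probability at least $0.99$. The two laws of the Poisson data satisfy $\mathrm{TV}^2\le20nH^2(\Pi_{\gamma_0},\Pi_{\gamma_1})$.*

*(b) Let $\alpha>0$ and $w_0=100\alpha/K$. If also*

$$\gamma_0\{\xi\ne0\}\le\frac\tau{100},\qquad \gamma_1\ge\alpha\nu_{w_0},\qquad nH^2(\Pi_{\gamma_0},\Pi_{\gamma_1})\le\frac1{2000},$$

*then $\varepsilon^*(\tau)\ge\alpha\delta/4$.*

The lemma is proved in Appendix C.4. We abbreviate $H^2=H^2(\Pi_{\gamma_0},\Pi_{\gamma_1})$. Suppose that $\gamma_0\ge\beta[\bar w,0]$ and $\gamma_1-\gamma_0=\sum_ib_i(\nu_{w_i}-[w_i,0])$. Then Eq. (17) and $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ give

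$$H^2\le\frac1\beta\sum_{i,i'}b_ib_{i'}\,e^{R(w_i-\bar w)(w_{i'}-\bar w)/\bar w}\Big(\cosh\frac{R'\delta^2w_iw_{i'}}{\bar w}-1\Big). \tag{19}$$

Below, $c$ is a sufficiently small constant. We use $\cosh y-1\le y^2$ for $0\le y\le1$.

**The term $\rho_1$.** Take $\delta=\delta_0$, $\alpha=c\min\{\eta,1/n\}$, $\gamma_0=0$ and $\gamma_1=\alpha\nu_{w_0}$. Then $H^2=\alpha$, and Lemma C.1 gives $\varepsilon^*(0)\gtrsim\min\{\eta,\rho_1\}$. This proves the theorem if $n\eta<1$, so assume $n\eta\ge1$ from now on.

**The term $\rho_2$.** Give every block $w=\eta/(2K)$ and $z=1$. Take $\xi=0$ under the null, and $\xi=\pm\delta w$ with independent uniform signs under the alternative. Then $\Omega=1+\eta$, and the alternative has $D\ge\delta\eta/4$. By Eq. (17), the chi-square divergence between the data laws is

$$\cosh(R'\delta^2w)^K-1\le\exp\big(O((\delta\eta/\rho_2)^4)\big)-1 .$$

For $\delta=c\min\{1,\rho_2/\eta\}$, their total variation distance is at most $0.1$. Hence $\varepsilon^*(0)\gtrsim\min\{\eta,\rho_2\}$.

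**The term $\rho_3$.** Take $\alpha=c\eta$, $\delta=\delta_0\min\{1,\rho_3/\eta\}$, $\gamma_0=\alpha[w_0,0]$ and $\gamma_1=\alpha\nu_{w_0}$. Then $y=R'\delta^2w_0\lesssim c/\sqrt{n\eta}$, so $y\le1$. Eq. (19) with $\beta=\alpha$ and $\bar w=w_0$ gives $nH^2\le n\alpha y^2\lesssim c^3$. Lemma C.1 yields $\varepsilon^*(0)\gtrsim\min\{\eta,\rho_3\}$.

**The term $\rho_4$.** We may assume $\rho_4>\rho_3$. Since $\rho_4^6\le\rho_3^4(k/t)^2$, this implies $\rho_4\le k/t$. Take

$$\delta=\delta_0,\qquad \alpha=c\min\{\eta,\rho_4\},\qquad \bar w=\frac1R,\qquad \beta=\min\Big\{\frac\eta{1600},\frac{K\bar w}8\Big\},$$

$$\gamma_0=\alpha[w_0,0]+\beta[\bar w,0],\qquad \gamma_1=\alpha\nu_{w_0}+\beta[\bar w,0].$$

Then Eq. (18) holds, $w_0\le\bar w$, and $\beta\asymp\min\{\eta,k/t\}$. By Eq. (19),

$$nH^2\le\frac{en\alpha^2}\beta(RR'w_0^2)^2\lesssim\frac{n\alpha^6s^2t^2}{k^4\min\{\eta,k/t\}}=\frac{\alpha^6}{\rho_4^6}\le c^6 .$$

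Lemma C.1 gives $\varepsilon^*(0)\gtrsim\min\{\eta,\rho_4\}$. The largest of the four bounds proves the theorem. ∎

### C.2 Proof of Theorem 3.2

**Upper bound.** Let $\zeta_x=(t/s)^2Z_x$ and $F_x=f_\ell(V_x)\zeta_x$, so that $\widehat J=\sum_xA_xF_x/n$. By Eq. (5),

$$\mathbb E\zeta_x=t^2d_x^2\lesssim\lambda_x^2,\qquad \operatorname{Var}\zeta_x\lesssim(t/s)^2(1+\lambda_x)^3 .$$

Independence and Eqs. (14) and (15) give $\mathbb EF_x\asymp d_x^2/(p_x+b)^2\lesssim1$ and

$$\operatorname{Var}F_x=\mathbb Ef_\ell(V_x)^2\operatorname{Var}\zeta_x+(\mathbb E\zeta_x)^2\operatorname{Var}f_\ell(V_x)\lesssim\frac{e^{20\ell}(t/s)^2}{1+\lambda_x}.$$

Thus $\mathbb E\widehat J\asymp J$. Since $a_x/(1+\lambda_x)\lesssim1/t\le1/n$,

$$\operatorname{Var}\widehat J=\sum_x\Big(\frac{a_x}n\mathbb EF_x^2+a_x^2\operatorname{Var}F_x\Big)\lesssim e^{20\ell}\sigma^2\lesssim(\tau+\sigma)^2. \tag{20}$$

Next we compare $J$ with $D$. The bound $|d_x|\le Bp_x$ gives $J\le BD$. For the other direction, suppose $D>0$ and let $I=\{x:|d_x|\ge D/(2k)\}$. This set contributes at least $D/2$ to $D$, and $p_x\ge D/(2Bk)$ on it. By the Cauchy-Schwarz inequality,

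$$\frac{D^2}4\le J\sum_{x\in I}a_x\Big(1+\frac b{p_x}\Big)^2\le J\Big(2\eta+\frac{4Bk^2b^2}D\Big).$$

The assumption $\eta tL\le k$ gives $\eta\lesssim kb$, and so $\eta\le B\eta^2/D\lesssim k^2b^2/D$. Therefore

$$(tL/k)^2D^3\lesssim J\le BD. \tag{21}$$

By Eqs. (20) and (21) and Chebyshev's inequality, a sufficiently large $C_1$ ensures acceptance with probability at least $0.9$ when $D\le\tau$. The same bounds ensure rejection with probability at least $0.9$ when $D^3\ge C(k/(tL))^2(\tau+\sigma)$, for $C$ sufficiently large.

**Lower bound.** If $\tau\le\sigma$, the claimed rate is of order $\min\{\eta,\rho_4\}$, and it follows from $\varepsilon^*(\tau)\ge\varepsilon^*(0)$. Suppose $\tau>\sigma$. In this part, set

$$\ell=\lceil L\rceil,\quad \delta=\delta_0,\quad \bar w=\frac\ell{2e^3R},\quad w_i=\frac{i^2\bar w}{\ell^2}\ \ (1\le i\le\ell),\quad \alpha=c\min\Big\{\eta,\Big(\frac k{tL}\Big)^{2/3}\tau^{1/3}\Big\}.$$

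We have $w_1\asymp1/(tL)$ and $Kw_1\gtrsim\eta$. Hence $w_0=100\alpha/K<w_1$ for small $c$. The Lagrange basis polynomials $\Lambda_i$ for the nodes $w_1,\dots,w_\ell$ satisfy

$$|\Lambda_i(w_0)|\le|\Lambda_i(0)|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le2. \tag{22}$$

Put $b_0=\alpha$ and $b_i=-\alpha(w_0/w_i)^2\Lambda_i(w_0)$ for $i\ge1$. Interpolation gives $\sum_{i=0}^\ell b_iw_i^2g(w_i)=0$ for every polynomial $g$ of degree less than $\ell$. Moreover,

$$\sum_{i\ge1}|b_i|\le3\alpha\Big(\frac{w_0}{w_1}\Big)^2,\qquad \sum_{i\ge0}|b_i|w_i^2\le3\ell\alpha w_0^2. \tag{23}$$

Let $\kappa=\sum_{i\ge0}b_i(\nu_{w_i}-[w_i,0])$, with positive and negative parts $\kappa^\pm$. With $\beta=\min\{\eta/1600,K\bar w/8\}\asymp\eta$, define

$$\gamma_0=\kappa^-+\beta[\bar w,0],\qquad \gamma_1=\kappa^++\beta[\bar w,0].$$

The measure $|\kappa|$ has mass at most $8\alpha$ and is supported on $w\ge w_0$, so Eq. (18) holds. We also have $\gamma_1\ge\alpha\nu_{w_0}$, and Eq. (23) gives

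$$\gamma_0\{\xi\ne0\}\le3\alpha(w_0/w_1)^2\lesssim\alpha^3(tL/k)^2\le c^3\tau .$$

It remains to bound $H^2$. Expanding Eq. (19) in power series gives

$$\beta H^2\le\sum_{j\ge0}\sum_{v\ge1}\frac{(R/\bar w)^j(R'\delta^2/\bar w)^{2v}}{j!\,(2v)!}\Big(\sum_{i\ge0}b_i(w_i-\bar w)^jw_i^{2v}\Big)^2 .$$

The inner sum vanishes when $j+2v-2<\ell$. Otherwise, Eq. (23) bounds its absolute value by $3\ell\alpha w_0^2\bar w^{\,j+2v-2}$. For $0\le y\le\ell$,

$$\sum_{i\ge\ell}\frac{y^i}{i!}\le\Big(\frac y\ell\Big)^\ell\sum_{i\ge0}\frac{\ell^i}{i!}=\Big(\frac{ey}\ell\Big)^\ell. \tag{24}$$

Using $R'\le R$, $(2v)!\ge(2v-2)!$, the binomial theorem and Eq. (24), we obtain

$$\beta H^2\le\Big(\frac{3\ell\alpha w_0^2R'}{\bar w}\Big)^2\sum_{i\ge\ell}\frac{(2R\bar w)^i}{i!}\lesssim\frac{\alpha^6s^2t^2}{k^4}\,e^{-2\ell}.$$

Since $\tau e^{-L}\le\sigma$, it follows that

$$nH^2\lesssim\Big(\frac{\alpha^3t^2e^{-L}}{k^2\sigma}\Big)^2\le c^6 .$$

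For small $c$, Lemma C.1 gives $\varepsilon^*(\tau)\ge\alpha\delta_0/4$, as required. ∎

### C.3 Proof of Theorem 3.3

Write $N=n=u=m$ and use the blocks of Appendix C.1, for which now $p(\theta)=w$. Let $\ell=\lceil\log k\rceil$. Let $\Lambda_y$ be the Lagrange basis for the nodes $y\in\{2,3\}\cup\{1,4,\dots,\ell^2\}$, and put $b_y=y\Lambda_y(0)$. Interpolation gives

$$\sum_yb_y/y=1,\qquad \sum_yb_yg(y)=0\quad\text{whenever }\deg g\le\ell .$$

By Eq. (22), $|b_{i^2}|\le12i^2/(|i^2-2|\,|i^2-3|)$. For $y\in\{2,3\}$, we have $|b_y|=6\prod_{j\le\ell}|1-y/j^2|^{-1}$, which is bounded in $\ell$. Hence $\sum_y|b_y|=O(1)$.

Define $\kappa=\alpha\sum_yb_y[y/k,\delta_0/k]$, $\gamma_0=\kappa^-$ and $\gamma_1=\kappa^+$. Eq. (18) holds for a small absolute constant $\alpha$. Put $\bar w=\ell^2/k$. If $N\le ck/\log k$ with $c$ small, then $R\bar w\le\ell/e^3$. The Cauchy-Schwarz inequality and Eqs. (17) and (24) give

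$$H^4\le\|\Pi_\kappa\|_1^2\le e^{R'\delta_0^2/(k^2\bar w)}\sum_{j>\ell}\frac{(R/\bar w)^j}{j!}\Big(\alpha\sum_yb_y\big(\tfrac yk-\bar w\big)^j\Big)^2\lesssim e^{-2\ell}\le k^{-2}.$$

By Lemma C.1(a), the two data laws are within total variation $O(\sqrt{N/k})$.

Let $\Gamma=\sum_{\text{blocks}}z\xi\in[0,\delta_0]$. Under prior $j$, it has variance at most $1/k$ and mean $g_j=\int(\xi/w)\,d\gamma_j$. These means satisfy $g_1-g_0=\alpha\delta_0$.

Use two spare points to add a block with $w=1$ and $z=1$. Give it $\xi=-\Gamma$ under prior 0 and $\xi=-g_0$ under prior 1. Then $G=0$ under prior 0. Under prior 1, with probability at least $0.98$, the total mass is at most $4$ and $\Gamma-g_0\ge\alpha\delta_0/2$. On this event, $G\ge\alpha\delta_0/8$.

If $-\Gamma$ is replaced by $-g_0$ in prior 0, the added block is deterministic and identical under both priors. We have $H^2(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le(\sqrt\lambda-\sqrt{\lambda'})^2$, so this replacement changes the data law by at most

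$$O\big(\sqrt N\,\mathbb E|\Gamma-g_0|\big)=O\big(\sqrt{N/k}\big)$$

in total variation. The complete data laws are therefore within $0.1$ when $c$ is small. Take also $c\le\alpha\delta_0/8$. A successful test would separate the two laws by at least $1/3-2(0.02+0.015)>0.1$, which is a contradiction. ∎

### C.4 Proof of Lemma C.1

(a) Since $p(\theta)\ge w/2$, Eq. (18) shows that the block probabilities sum to at most one. It also gives

$$\mathbb E(\Omega-1)=\int\frac{2w}{p(\theta)}\,d(\gamma_0+\gamma_1)\le\frac\eta{100}.$$

The claim about $\Omega$ follows from Markov's inequality.

Let the first coordinate $o_1$ of the count vector $\mathbf o$ be the labeled count at the main point. The loss $z$ is observed exactly when $o_1\ge1$. Outcomes with $o_1=0$ have the same probability under both priors, because the law of the type depends only on $\gamma_0+\gamma_1$.

Every other count vector has the form $\mathbf o+\mathbf e_1$, and

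$$\Pi_\theta(\mathbf o+\mathbf e_1)=\frac{10n\,p(\theta)}{o_1+1}\,\Pi_\theta(\mathbf o).$$

The factor $p(\theta)$ cancels the denominator in the prior. Thus, under prior $j$, the outcomes $(\mathbf o+\mathbf e_1,z=1)$ and $(\mathbf o+\mathbf e_1,z=0)$ have respective probabilities

$$\frac{10n}{K(o_1+1)}\,\Pi_{\gamma_j}(\mathbf o)\qquad\text{and}\qquad\frac{10n}{K(o_1+1)}\,\Pi_{\gamma_{1-j}}(\mathbf o).$$

The squared Hellinger distance for one block is consequently at most $(20n/K)H^2(\Pi_{\gamma_0},\Pi_{\gamma_1})$. Squared Hellinger distance is subadditive over independent blocks and dominates squared total variation. This proves (a).

(b) Under prior 0,

$$\mathbb ED\le\int\frac{|\xi|}{p(\theta)}\,d\gamma_0\le\gamma_0\{\xi\ne0\}\le\frac\tau{100}.$$

Hence $D\le\tau$ with probability at least $0.99$, including when $\tau=0$.

Under prior 1, the number of blocks with loss one and type $(w_0,\pm\delta w_0)$ is binomial, with mean at least $2\alpha/(3w_0)=K/150$. For large $k$, it is at least $K/200$ with probability at least $0.99$. If also $\Omega\le2$, then $D\ge K\delta w_0/400=\alpha\delta/4$.

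Together with (a), each prior therefore produces an instance satisfying Eq. (3) and its intended hypothesis with probability at least $0.98$. A successful test at any separation $\varepsilon\le\alpha\delta/4$ would have rejection probabilities in the Poisson experiment that differ by at least $1/3-2(0.02+0.015)>0.1$. Part (a) gives $\mathrm{TV}\le\sqrt{20/2000}=0.1$, so no such test exists. ∎
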